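\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\I}{\mathcal I}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\Y}{\mathcal Y}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Social optima by randomized announcements]{Social Optima by Randomized
Announcements in Leader-Follower Mean Field Teams with a Nonconvex Cost of the
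State Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a linear quadratic team of one leader and $N$ followers whose social
cost also contains a nonconvex function of the state average, with bounded
Lipschitz gradient. The followers can then be trapped in poor responses that are
person-by-person optimal. We prove that a leader who never observes them can
remove all such responses at almost no cost. We assume that the leader is fully
actuated, that its state enters the followers' drift through a continuous
invertible matrix, and that there is a public Brownian signal on which it can
randomize. For small $h$ we construct a Gaussian process of energy $O(h^2)$ with
the following property. If $N\ge h^{-5/2}$ and the process is added to any
open-loop announcement that does not use the signal, then the followers have
exactly one person-by-person optimal decentralized response, and it minimizes
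the social cost given that announcement. This holds in every dimension and on
every finite horizon, without monotonicity. As a result, the worst-case
Stackelberg value is within $O(N^{-4/5})$ of the decentralized social optimum and
within $O(N^{-1/2})$ of the centralized one. Examples show that the randomization
cannot be omitted, and that the rank assumptions cannot simply be dropped.
\end{abstract}

\maketitle

\section*{Introduction}

Mean field social control asks how a large population with a common objective
should act when each member knows little about the others. For convex linear
quadratic (LQ) models the answer is well developed. Asymptotically optimal
decentralized strategies were constructed in \cite{HCM}, and in \cite{HN} when a
major agent is present. The optimality gap was sharpened in \cite{HY}, and finite
populations were treated in \cite{WZFL}. A standard tool is person-by-person
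optimality, which for a smooth convex team implies global optimality \cite{Ra}.

Huang, Wang and Xie \cite{HWX} added a hierarchy to this problem. A leader
announces an open-loop strategy, the followers respond, and all agents share one
social cost. They derive the response from person-by-person optimality and a
consistency condition (CC) system, and obtain an $O(N^{-1/2})$ Stackelberg
equilibrium. Their model raises a basic question: \emph{what does a team gain
from letting one member move first?} Under convexity the order of play does not
affect the value, since minimizing in two stages is the same as minimizing
jointly. The question has content when the cost is not convex, for instance when
a benefit appears only after the whole population crosses a threshold. There may
then be many person-by-person optimal responses, just as nonconvex potential mean
field games have many equilibria \cite{CDi}. A leader who cannot choose among
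them must plan for the worst \cite{BO,GHZ}. Can it do anything about the bad ones
without observing the followers or changing their objective?

Noise is known to restore uniqueness in related problems. Nondegenerate
forward-backward equations with suitably regular coefficients are uniquely
solvable on every horizon \cite{MPY,De}. Foguen Tchuendom \cite{FT} deduced
uniqueness for LQ mean field games with nonlinear dependence on the mean, when a
common Brownian motion drives the population's own equation. This is the closest
earlier result; see \cite{CDe} for potential games on finite state spaces. A
controller cannot produce such noise with finite energy. Delarue and Vasileiadis
\cite{DV} point this out and use piecewise linear noise to learn approximate
equilibria. Delarue and Mou \cite{DM} obtain uniqueness from the noise of a major
player when that noise is large and the minor players' costs are monotone. In
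economics, payoff shocks \cite{FP} and designed information \cite{KSU,MOT} select
an equilibrium in games with strategic complementarities. In \cite{CSG} a leader
selects an equilibrium of a monotone game by adding a vanishing term to the
followers' objectives.

In this paper we keep the dynamics and the information pattern of \cite{HWX}, and
add to the social cost a running and a terminal function of the state average.
These are arbitrary apart from having bounded Lipschitz gradients. We assume that
the leader is fully actuated, that the matrix $F$ through which its state drives
the followers is continuous and invertible, and that all agents see a Brownian
signal that enters neither the dynamics nor the costs. Under these assumptions
our contributions are as follows.

\begin{itemize}
\item We construct a Gaussian process $\nu_h$ of energy $O(h^2)$ that removes
every suboptimal person-by-person optimal response, for small $h$ and every
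finite $N\ge h^{-5/2}$ (Theorem \ref{thm:main}). The same $\nu_h$ works for all
announcements that do not use the signal, and for all nonconvex costs with given
gradient bounds. The nonlinear CC system also becomes uniquely solvable
(Corollary \ref{cor:cc}).

\item The cost that the leader can guarantee against the worst response is
within $O(N^{-4/5})$ of the decentralized social optimum. It is within
$O(N^{-1/2})$ of the centralized optimum, which is the order obtained in
\cite{HWX} for the convex problem (Theorem \ref{thm:value}). Without commitment,
or without randomization, a loss of order one can remain (Example \ref{ex:1}).

\item The regularizing noise reaches the followers only after two integrations,
so the nondegenerate theory does not apply. We design it to imitate Brownian
noise of intensity $\sigma$ in the followers' control after a delay $h$, at
energy $O(\sigma^2h^{-3})$. We then interpolate between two responses by a
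Bayesian filter and show that the delay is harmless if $\sigma^2\gg h^5$. Thus
there is a range $h^5\ll\sigma^2\ll h^3$ in which the noise is both cheap and
effective. The interpolation builds on two classical facts: the energy of a drift
is a convex function of the law that it generates \cite{Fo,Le}, and a mixture of
two such laws is described by the two-state filter \cite{Wo}.
\end{itemize}

The uniqueness concerns exact optimality. We also prove a stability estimate that
is uniform in $N$, but its constant is exponentially large in $h^{-5}$. We do not
claim that the exponent $4/5$ is sharp.

Section 1 formulates the problem. Section 2 reduces the followers' problem to an
auxiliary one, and Section 3 constructs the leader's announcement. Section 4
proves well-posedness, and Section 5 gives the main theorems. Section 6 contains
examples and Section 7 concludes. Two lemmas are proved in the appendices.

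\emph{Notation}: $|\cdot|$ is the Euclidean norm, $|x|_S^2=x^TSx$, and
$z^{(N)}=\frac1N\sum_{i=1}^Nz_i$. Filtrations are completed, and controls that
agree $dt\times d\mathbb P$-a.e.\ are identified. The constant $K$ may change
from line to line. It depends only on the data in (A1)--(A4) below, and never on
$N$, $h$ or the leader's announcement.

\section{Problem formulation}

The states $x_0,x_1,\dots,x_N\in\R^n$ of the leader and the followers satisfy, on
$[0,T]$,
\begin{equation}\label{state}
\left\{\begin{aligned}
dx_0&=[A_0x_0+B_0u_0+C_0x^{(N)}]dt+D_0dW_0,&x_0(0)&=\xi_0,\\
dx_i&=[Ax_i+Bu_i+Cx^{(N)}+Fx_0]dt+DdW_i,&x_i(0)&=\xi_i,
\end{aligned}\right.
\end{equation}
where the controls take values in $\R^m$ and the $W_i$ are standard Brownian
motions. The public signal is a further Brownian motion $W_*$ in $\R^m$. It may
be regarded as a set of extra coordinates of $W_0$ that $D_0$ annihilates, so it
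fits within the framework of \cite{HWX}. We work on the canonical product space
of
\[
\omega^\circ=(\xi_0,W_0),\qquad W_*,\qquad\omega'=(\xi_i,W_i)_{1\le i\le N},
\]
and write $\E'$ for integration over $\omega'$ alone. Put
\[
\G^0_t=\sigma(\xi_0,W_0(s),W_*(s);s\le t),\qquad
\G^i_t=\G^0_t\vee\sigma(\xi_i,W_i(s);s\le t).
\]
Let $\U_i$ be the space of square integrable $\G^i$-progressive controls, and let
$\U=\U_1\times\dots\times\U_N$ with norm
$\|u\|^2=\frac1N\sum_i\E\int_0^T|u_i|^2dt$. Elements of $\U_0$ are called
\emph{announcements}, and $\U_0^\circ$ consists of those that do not depend on
$W_*$. The centralized set $\U_c$ consists of the square integrable
$(u_0,\dots,u_N)$ that are progressive for $\bigvee_i\G^i$.

The quadratic costs are those of \cite{HWX}:
\begin{align*}
\J_0=\E\Big\{&\int_0^T\big[|x_0-\Theta_0x^{(N)}-\eta_0|_{Q_0}^2+|u_0|_{R_0}^2\big]dt
+|x_0(T)-\hat\Theta_0x^{(N)}(T)-\hat\eta_0|_{G_0}^2\Big\},\\
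\J_i=\E\Big\{&\int_0^T\big[|x_i-\Theta x^{(N)}-\Theta_1x_0-\eta|_Q^2+|u_i|_R^2\big]dt\\
&+|x_i(T)-\hat\Theta x^{(N)}(T)-\hat\Theta_1x_0(T)-\hat\eta|_G^2\Big\}.
\end{align*}
The social cost per follower is
\[
\J(u_0;u)=\J_q(u_0;u)+\E\Phi(x^{(N)}),
\]
where
\[
\J_q=\alpha\J_0+\frac1N\sum_{i=1}^N\J_i,\qquad
\Phi(x)=\int_0^Tf(t,x(t))dt+g(x(T)).
\]
We make the following assumptions throughout Sections 2--5.

\medskip\noindent\textbf{(A1)} All matrix coefficients are deterministic, bounded
and Borel in $t$, and $\eta_0,\eta\in L^2(0,T;\R^n)$. The variables
$\xi_0,\dots,\xi_N,W_0,\dots,W_N,W_*$ are mutually independent,
$\E\xi_i=\hat\xi$ for $i\ge1$, and $\sup_{i\ge0}\E|\xi_i|^2<\infty$.

\noindent\textbf{(A2)} $\alpha>0$, $Q_0,Q,G_0,G\ge0$, and $R_0,R\ge\delta I$ for
some $\delta>0$.

\noindent\textbf{(A3)} $f$ is Borel and $f(\cdot,0)$ is bounded. The functions
$f(t,\cdot)$ and $g$ are differentiable, and their gradients are bounded by $M$
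and $M$-Lipschitz.

\noindent\textbf{(A4)} $F$ is continuous, $F(t)$ is invertible for all
$t\in[0,T]$, and $B_0B_0^T\ge\delta I$.
\medskip

No smallness is required of $M$ or $T$. The matrices $B$, $D$ and $D_0$ may be
degenerate, and the initial states need not be Gaussian.

\begin{definition}
A profile $u\in\U$ is a \emph{person-by-person optimal response} to $u_0\in\U_0$
if, for each $i\ge1$, $u_i$ minimizes $\J$ over $\U_i$ when the other controls
are fixed. The set of these responses is denoted by $\mathcal M(u_0)$.
\end{definition}

\begin{problem}
Compare the worst-case Stackelberg value
\[
V_w=\inf_{u_0\in\U_0:\ \mathcal M(u_0)\ne\emptyset}\ \
\sup_{u\in\mathcal M(u_0)}\J(u_0;u)
\]
with the social optima $V_d=\inf_{\U_0\times\U}\J$ and $V_c=\inf_{\U_c}\J$.
Clearly $V_c\le V_d\le V_w$.
\end{problem}

\section{The mean field control problem for the $N$ followers}

\subsection{Person-by-person optimality}

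Fix $u_0\in\U_0$. The functional $\J(u_0;\cdot)$ is Fr\'echet differentiable on
$\U$, and its gradient $\nabla\J$ is $K$-Lipschitz. At a person-by-person optimal
response every partial derivative vanishes, so such a response is a stationary
point. Conversely, every minimizer is person-by-person optimal. We will choose
$u_0$ so that there is only one stationary point and it is a minimizer.

We first isolate the quadratic part. Set
\[
\mathbb A=\begin{pmatrix}A_0&C_0\\F&A+C\end{pmatrix},\quad
\mathbb B=\begin{pmatrix}0\\B\end{pmatrix},\quad
\mathbb B_0=\begin{pmatrix}B_0\\0\end{pmatrix},\quad
\mathbb D=\begin{pmatrix}D_0\\0\end{pmatrix},
\]
and let $\mathbb S=\mathbb BR^{-1}\mathbb B^T$ and $\Pi=(0\ \ I)$. For
$X=(X^1,X^2)\in\R^{2n}$ let
\begin{align*}
\ell(t,X)&=\alpha|X^1-\Theta_0X^2-\eta_0|_{Q_0}^2+|(I-\Theta)X^2-\Theta_1X^1-\eta|_Q^2\\
&=X^T\mathbb QX+2r^TX+\ell(t,0).
\end{align*}
Define $\ell_T(X)=X^T\mathbb GX+2r_T^TX+\ell_T(0)$ in the same way from the
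terminal weights. Then $\mathbb Q,\mathbb G\ge0$. Write
\[
\bar\J(X,u_0,\bar u)=\E\Big\{\int_0^T\big[\ell(t,X)+\alpha|u_0|_{R_0}^2
+|\bar u|_R^2\big]dt+\ell_T(X(T))\Big\}.
\]
With $X^N=(x_0,x^{(N)})$ and $e_i=x_i-x^{(N)}$, expanding the squares gives
\begin{equation}\label{split}
\J_q=\bar\J(X^N,u_0,u^{(N)})+\frac1N\sum_{i=1}^N\E\Big\{\int_0^T
\big[|e_i|_Q^2+|u_i-u^{(N)}|_R^2\big]dt+|e_i(T)|_G^2\Big\}.
\end{equation}
Decompose $u\in\U$ as $u_i=\bar u+w_i$, where $\bar u=\E'u^{(N)}$, so that
$\E'w^{(N)}=0$. The process $X=\E'X^N$ solves
\begin{equation}\label{mean}
dX=[\mathbb AX+\mathbb B\bar u+\mathbb B_0u_0]dt+\mathbb DdW_0,\qquad
X(0)=(\xi_0,\hat\xi).
\end{equation}
The processes $X^N-X$ and $e_i$ solve linear equations driven only by $w$ and
$\omega'$. Hence
\[
\J_q=\bar\J(X,u_0,\bar u)+\tilde\J(w),
\]
where $\tilde\J$ is a convex quadratic functional that does not depend on $u_0$,
with $\tilde\J(w)\ge\delta\|w\|^2$ and $\tilde\J(0)\le K$.

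Let $u_i^q=\bar u^q+w_i^q$ be the unique minimizer of $\J_q(u_0;\cdot)$. By the
maximum principle for convex LQ problems \cite{YZ},
$\bar u^q=-R^{-1}\mathbb B^TY^q$, where $(X^q,Y^q)$ is the unique square
integrable $\G^0$-adapted solution of
\begin{equation}\label{lqcc}
\left\{\begin{aligned}
dX&=[\mathbb AX-\mathbb SY+\mathbb B_0u_0]dt+\mathbb DdW_0,&X(0)&=(\xi_0,\hat\xi),\\
dY&=-[\mathbb A^TY+\mathbb QX+r]dt+\beta\,dW,&Y(T)&=\mathbb GX(T)+r_T.
\end{aligned}\right.
\end{equation}
Here $W=(W_0,W_*)$, and $\beta$ is part of the solution.

By Jensen's inequality, integrating out $(\omega^\circ,W_*)$ does not increase
$\tilde\J$. So $w^q$ depends only on $\omega'$, and its components are
independent. Their average has mean zero and $\|w^q\|\le K$. Therefore
$\E\int_0^T|(w^q)^{(N)}|^2dt\le K/N$. By Gronwall's inequality, the state average
under $u^q$ has the form
\begin{equation}\label{chi}
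\chi=\Pi X^q+\chi',\qquad\chi'=\chi'(t,\omega'),\qquad
\sup_t\E|\chi'(t)|^2\le K/N.
\end{equation}

\subsection{An auxiliary control problem}

Let $\mathbb P_t$ solve the Riccati equation
\[
\dot{\mathbb P}_t+\mathbb P_t\mathbb A+\mathbb A^T\mathbb P_t
-\mathbb P_t\mathbb S\mathbb P_t+\mathbb Q=0,\qquad\mathbb P_T=\mathbb G.
\]
Let $\Psi(t,\tau)$ be the transition matrix of $\mathbb A-\mathbb S\mathbb P_t$,
and put
\[
\Gamma(t,\tau)=\Pi\,\Psi(t,\tau)\mathbb B(\tau)R(\tau)^{-1/2}.
\]
For this and similar kernels we write
$(\Gamma a)(t)=\int_0^t\Gamma(t,\tau)a(\tau)d\tau$. Define the Hilbert spaces
\[
\mathcal B=\{b\in\U_0^N:b^{(N)}=0\}\subset\U,\qquad
\mathcal C=\Big\{\sum_{i=1}^Nc_i:\ c_i\in\U_i,\ \E'c_i=0\Big\},
\]
and $\HH=\U_0\times\mathcal C$. For $v=(a,c)\in\HH$ we use the norm
$\|v\|^2=\E\int_0^T(|a|^2+N|c|^2)dt$.

\begin{lemma}\label{lem:reduce}
There are a deterministic kernel $\Gamma'$ with $|\Gamma'|\le K$ and an affine
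bijection $u\mapsto(b,v)$ from $\U$ onto $\mathcal B\times\HH$ such that
\[
\J(u_0;u)=\J_q(u_0;u^q)+\|b\|^2+\I(v),\qquad
\I(v)=\|v\|^2+\E\Phi(\chi+\Gamma a+\Gamma'c).
\]
The linear part of the bijection and its inverse have norm at most $K$.
\end{lemma}

\begin{proof}
For deterministic $y\in L^2(0,T;\R^m)$ let
\[
q_1(y)=\int_0^T\big[|X|_{\mathbb Q}^2+|y|_R^2\big]dt+|X(T)|_{\mathbb G}^2,\qquad
\dot X=\mathbb AX+\mathbb By,\quad X(0)=0.
\]
Define $q_2$ in the same way from $(A,B,Q,G)$, and let
$q_3=N^{-1}q_1+(1-N^{-1})q_2$. The form $q_3$ is the LQ cost of the two systems
stacked together, with control weight $R$ and bounded nonnegative state weights.
Completing the square with the corresponding Riccati solutions gives
$q_k(y)=\int_0^T|L_ky|^2dt$, where $L_ky$ is $R^{1/2}$ times the sum of $y$ and a
bounded state feedback. Each $L_k$ is a deterministic causal isomorphism of $L^2$
with a causal inverse, and both have norm at most $K$.

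Now let $y=u-u^q$. Write $y_i=\bar y+\hat y_i+\check y_i$, where
$\bar y=\E'y^{(N)}$ and $\check y_i=y_i-\E'y_i$. Given $\G_T^0$, the $\check y_i$
are independent and centered. Since $u^q$ minimizes $\J_q$, formula
\eqref{split} yields
\begin{align*}
\J_q(u_0;u)-\J_q(u_0;u^q)
&=\E\Big[(q_1-q_2)(y^{(N)})+\frac1N\sum_iq_2(y_i)\Big]\\
&=\E q_1(\bar y)+\frac1N\sum_i\E\big[q_2(\hat y_i)+q_3(\check y_i)\big].
\end{align*}
Put $a=L_1\bar y$, $b_i=L_2\hat y_i$ and $c=L_3\check y^{(N)}$. By conditional
orthogonality, $\frac1N\sum_i\E q_3(\check y_i)=N\E\int_0^T|c|^2dt$. So the
display equals $\|b\|^2+\|v\|^2$, and the map is an isomorphism with the stated
bounds. Finally, $x^{(N)}-\chi$ is the response of $\Pi X$ to the input
$y^{(N)}=L_1^{-1}a+L_3^{-1}c$. In closed-loop form this is $\Gamma a+\Gamma'c$,
with $\Gamma'$ bounded uniformly in $N$.
\end{proof}

It is convenient to write $\Phi(x)=\int\varphi(t,x(t))\mu(dt)$. Here $\mu$ is
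Lebesgue measure on $[0,T]$ plus a unit mass at $T$, $\varphi(t,\cdot)=f(t,\cdot)$
for $t<T$, and $\varphi(T,\cdot)=g$.

\begin{lemma}\label{lem:grad}
There are constants $M_1$ and $L\ge2$, independent of $N$ and $u_0$, such that
$\nabla\I$ is $L$-Lipschitz on $\HH$ and
$v-\frac12\nabla\I(v)\in\frac12\V$ for all $v\in\HH$, where
\[
\V=\big\{(a,c)\in\HH:\ |a|\le M_1,\ \ \E'|c|^2\le M_1^2/N^2,\quad
dt\times d\mathbb P\text{-a.e.}\big\}.
\]
\end{lemma}

\begin{proof}
The Lipschitz bound follows from (A3) and the bounds on the kernels. With
$x=\chi+\Gamma a+\Gamma'c$, put
$P_\tau=\int_{[\tau,T]}\Gamma(s,\tau)^T\nabla\varphi(s,x(s))\mu(ds)$, and define
$P'_\tau$ likewise from $\Gamma'$. Both are bounded by $K$. The two components of
$v-\frac12\nabla\I(v)$ are
\[
-\frac12\E[P_\tau|\G^0_\tau],\qquad
-\frac1{2N}\sum_{i=1}^N\big(\E[P'_\tau|\G^i_\tau]-\E[P'_\tau|\G^0_\tau]\big).
\]
Conditionally on $\G^0_\tau$, the summands are the projections of $P'_\tau$ onto
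mutually orthogonal subspaces. By Bessel's inequality, the conditional second
moment of the sum is at most $K$.
\end{proof}

The set $\V$ is closed, convex and bounded. It is also stable under concatenation
of controls at a deterministic time.

\section{The announcement of the leader}

At each time $\tau$ the leader will commit to a short manoeuvre on
$[\tau,\tau+h]$, proportional to $dW_*(\tau)$. The manoeuvre is chosen so that,
once it is over, its effect is exactly that of an impulse in the control $a$.

\begin{lemma}\label{lem:kernel}
There is $h_1\in(0,\min\{1,T\})$ such that, for $0<h\le h_1$, there are
deterministic Borel kernels $k$ and $H$ on $\{0\le\tau\le t\le T\}$, independent
of $N$, with the following properties.
\begin{enumerate}
\item $|k|\le Kh^{-2}$ and $|H|\le K$. Both vanish for $\tau>T-h$.
\item If $t\ge\tau+h$, then $k(t,\tau)=0$ and $H(t,\tau)=\Gamma(t,\tau)$.
\item Let $\sigma>0$, $u_0^\circ\in\U_0^\circ$, and
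\begin{equation}\label{nu}
u_0=u_0^\circ+\nu_h,\qquad\nu_h(t)=\sigma\int_0^tk(t,\tau)dW_*(\tau).
\end{equation}
Then the process $\chi$ in \eqref{chi} is
\begin{equation}\label{chi2}
\chi(t)=\chi^\circ(t)+\chi'(t)+\sigma\int_0^tH(t,\tau)dW_*(\tau),
\end{equation}
where $\chi^\circ$ is adapted and depends only on $\omega^\circ$.
\end{enumerate}
In particular, $\sup_t\E|\nu_h(t)|^2\le K\sigma^2h^{-3}$.
\end{lemma}

\begin{proof}
Fix $\tau\le T-h$. We construct matrix-valued functions $X,Y,k$ of
$t\in[\tau,T]$ with
\begin{equation}\label{ham}
\dot X=\mathbb AX-\mathbb SY+\mathbb B_0k,\quad
\dot Y=-\mathbb A^TY-\mathbb QX,\quad X(\tau)=0,\quad Y(T)=\mathbb GX(T).
\end{equation}
On $[\tau+h,T]$ take $k=0$, $X(t)=\Psi(t,\tau)\mathbb B(\tau)R(\tau)^{-1/2}$ and
$Y(t)=\mathbb P_tX(t)$. The equations and the terminal condition hold there by
the Riccati equation.

On $[\tau,\tau+h]$ prescribe the leader's block of $X$ by
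\[
X^1(t)=sX^1(\tau+h)+6s(1-s)\frac Zh,\qquad s=\frac{t-\tau}h,
\]
where $Z\in\R^{n\times m}$ is to be chosen. The equations for $(X^2,Y)$ do not
contain $k$. Solve them backward from $\tau+h$, with $X^1$ as input. Since
$\int_\tau^{\tau+h}|X^1|dt\le K(1+|Z|)$, we have $|X^2|+|Y|\le K(1+|Z|)$. Moreover,
\[
X^2(\tau)=X^2(\tau+h)-\int_\tau^{\tau+h}
\big[FX^1+(A+C)X^2-BR^{-1}B^TY^2\big]dt.
\]
This is an affine function of $Z$ with bounded constant term. Because
$\int_0^16s(1-s)ds=1$, its linear part differs from $Z\mapsto-F(\tau)Z$ by an
operator of norm at most $K(h+\sup_{|t-t'|\le h}|F(t)-F(t')|)$. By (A4), for
small $h$ there is a unique $Z$ with $X^2(\tau)=0$. It is Borel in $\tau$, and
$|Z|\le K$. The remaining equation in \eqref{ham} holds with
\[
k=B_0^T(B_0B_0^T)^{-1}(\dot X^1-A_0X^1-C_0X^2),
\]
and $|k|\le Kh^{-2}$. Set $H(t,\tau)=X^2(t)$. For $\tau>T-h$ set all kernels equal
to zero. This proves (1) and (2).

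Write $X(t,\tau)$ and $Y(t,\tau)$ for the functions just constructed. By the
stochastic Fubini theorem and $X(\tau,\tau)=0$, the pair
$\sigma\int_0^t(X,Y)(t,\tau)dW_*(\tau)$ solves \eqref{lqcc} with input $\nu_h$ and
with $\xi_0,\hat\xi,\mathbb D,r,r_T$ set to zero. The solution of \eqref{lqcc}
with input $u_0^\circ$ depends only on $\omega^\circ$. Linearity and uniqueness
give (3). The last assertion follows from It\^o's isometry.
\end{proof}

From now on we take
\begin{equation}\label{param}
\sigma=\kappa h^{5/2},\qquad0<h\le h_0,\qquad N\ge h^{-5/2},
\end{equation}
and $u_0$ has the form \eqref{nu}. The constants $\kappa$ and $h_0\le h_1$ are
fixed in the next lemma.

\section{Well-posedness of the response and of the CC system}

For $v\in\V$ and $t\in[0,T]$ define the best cost with a prescribed past,
\[
\Lambda_t(v)=\inf\{\I(v'):\ v'\in\V,\ v'=v\text{ on }[0,t]\}.
\]
Thus $\Lambda_T=\I$ and $\Lambda_0=\inf_\V\I$. Since $\I$ is Lipschitz on $\V$,
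concatenation shows that $\Lambda_t$ is Lipschitz too. The next lemma is the main
step of the paper.

\begin{lemma}\label{lem:key}
There are $\kappa,h_0>0$, depending only on the data in \textup{(A1)--(A4)} and
on $f,g$ only through $M$, such that the following holds under \eqref{param}. Let
$0\le t_0<t_1\le T$ with $t_1-t_0\le h^5$, and let $v^0,v^1\in\V$ agree on
$[0,t_0]$. Then
\begin{equation}\label{key}
\Lambda_{t_1}\Big(\frac{v^0+v^1}2\Big)\le\frac{\I(v^0)+\I(v^1)}2
-\frac18\big\|(v^1-v^0)\one_{[0,t_1]}\big\|^2.
\end{equation}
\end{lemma}

\begin{proof}
See Appendix A.
\end{proof}

\begin{proposition}\label{prop:pl}
Under \eqref{param}, $\I$ has a unique minimizer $v^*$ in $\HH$, and
\begin{equation}\label{pl}
\I(v)-\I(v^*)\le e^{Kh^{-5}}\|\nabla\I(v)\|^2\qquad\text{for all }v\in\HH.
\end{equation}
In particular, $v^*$ is the only stationary point of $\I$.
\end{proposition}

\begin{proof}
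Take a partition $0=t_0<\dots<t_J=T$ of mesh at most $h^5$, with $J\le Kh^{-5}$.
Apply \eqref{key} on $[t_{j-1},t_j]$ and minimize over the parts of $v^0,v^1$
after $t_j$. By continuity, the function
\begin{equation}\label{convex}
v\longmapsto\Lambda_{t_j}(v)-\tfrac12\|v\one_{[0,t_j]}\|^2
\end{equation}
is convex on the set of elements of $\V$ with any given restriction to
$[0,t_{j-1}]$.

\emph{Step 1: the inequality on $\frac12\V$.} Let $v\in\frac12\V$,
$\varepsilon=\|\nabla\I(v)\|$ and $\gamma_j=\I(v)-\Lambda_{t_j}(v)$. Then
$\gamma_J=0$. Let $d$ be supported in $[t_{j-1},t_j]$ with $v+d\in\V$, and put
$\lambda=1/(2L)\le1/4$. Then
\[
v-\lambda d=(1+\lambda)v-\lambda(v+d)\in\V,
\]
and $v$ is a convex combination of $v+d$ and $v-\lambda d$. The convexity of
\eqref{convex} gives
\[
\Lambda_{t_j}(v)-\Lambda_{t_j}(v+d)\le
\frac{\Lambda_{t_j}(v-\lambda d)-\Lambda_{t_j}(v)}\lambda-\frac12\|d\|^2.
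\]
Also $\Lambda_{t_j}(v-\lambda d)\le\I(v-\lambda d)\le
\I(v)+\lambda\varepsilon\|d\|+\frac12L\lambda^2\|d\|^2$. Hence
\[
\Lambda_{t_j}(v)-\Lambda_{t_j}(v+d)\le
2L\gamma_j+\varepsilon\|d\|-\tfrac14\|d\|^2\le2L\gamma_j+\varepsilon^2.
\]
The infimum of $\Lambda_{t_j}(v+d)$ over these $d$ is $\Lambda_{t_{j-1}}(v)$.
Therefore $\gamma_{j-1}\le(1+2L)\gamma_j+\varepsilon^2$, and iteration gives
\begin{equation}\label{pl0}
\I(v)-\inf_\V\I\le e^{Kh^{-5}}\|\nabla\I(v)\|^2.
\end{equation}

\emph{Step 2: extension to $\HH$.} For $v\in\HH$ let
$v^\sharp=v-\frac12\nabla\I(v)$, which lies in $\frac12\V$ by Lemma
\ref{lem:grad}. We have
\[
\|\nabla\I(v^\sharp)\|\le K\|\nabla\I(v)\|,\qquad
|\I(v)-\I(v^\sharp)|\le K\|\nabla\I(v)\|^2.
\]
So \eqref{pl0} holds on all of $\HH$. By (A3), $\I$ is bounded below. Ekeland's
principle \cite{Ek} gives a minimizing sequence in $\HH$ along which
$\nabla\I\to0$. Its image under $v\mapsto v^\sharp$ is a minimizing sequence in
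$\V$. Thus $\inf_\V\I=\inf_\HH\I=:\I^*$.

\emph{Step 3: existence and uniqueness.} If $v,v'\in\V$ agree on $[0,t_{j-1}]$,
then \eqref{key} gives
\begin{equation}\label{cauchy}
\|(v-v')\one_{[0,t_j]}\|^2\le4\big(\I(v)+\I(v')-2\I^*\big).
\end{equation}
Take a minimizing sequence in $\V$ whose members agree on $[0,t_{j-1}]$; for
$j=1$ this is no restriction. By \eqref{cauchy}, their restrictions to $[0,t_j]$
converge. Replacing these restrictions by the limit gives a minimizing sequence
in $\V$ whose members agree on $[0,t_j]$. After $J$ steps we obtain a minimizer.
Every minimizer is stationary, so it lies in $\V$ by Lemma \ref{lem:grad}. By
\eqref{cauchy} and induction on $j$, two minimizers coincide.
\end{proof}

In the infinite population limit, the followers' CC system is the following
nonlinear version of \eqref{lqcc}:
\begin{equation}\label{cc}
\left\{\begin{aligned}
&dX=[\mathbb AX-\mathbb SY+\mathbb B_0u_0]dt+\mathbb DdW_0,\\
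&dY=-\big[\mathbb A^TY+\mathbb QX+r+\tfrac12\Pi^T\nabla f(t,\Pi X)\big]dt+\beta\,dW,\\
&X(0)=(\xi_0,\hat\xi),\qquad Y(T)=\mathbb GX(T)+r_T+\tfrac12\Pi^T\nabla g(\Pi X(T)).
\end{aligned}\right.
\end{equation}
For $f=g=0$ this is the followers' CC system of \cite{HWX}. There is no Brownian
term in the equation for the mean field $\Pi X$, and $D_0$ may vanish.

\begin{corollary}\label{cor:cc}
Let $0<h\le h_0$, $\sigma=\kappa h^{5/2}$ and $u_0=u_0^\circ+\nu_h$ with
$u_0^\circ\in\U_0^\circ$. Then \eqref{cc} has exactly one square integrable
$\G^0$-adapted solution.
\end{corollary}

\begin{proof}
By the usual duality, solutions correspond, through
$\bar u=-R^{-1}\mathbb B^TY$, to the stationary points in $\U_0$ of
$\bar u\mapsto\bar\J(X,u_0,\bar u)+\E\Phi(\Pi X)$, with $X$ given by
\eqref{mean}. In the variable $a=L_1(\bar u-\bar u^q)$ this functional equals, up
to a constant, $\I$ with $c$ and $\chi'$ deleted. The proofs of Lemma
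\ref{lem:key} and Proposition \ref{prop:pl} apply with those terms omitted.
\end{proof}

\section{Asymptotic social optimality}

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A4)}. There are $h_0,K>0$ such that, for $0<h\le h_0$, there
is a centered Gaussian process $\nu_h$, adapted to $W_*$, with
\[
\sup_t\E|\nu_h(t)|^2\le Kh^2
\]
and the following properties. It does not depend on $N$, and it depends on $f,g$
only through $M$. For every $N\ge h^{-5/2}$ and every $u_0^\circ\in\U_0^\circ$,
the announcement $u_0=u_0^\circ+\nu_h$ satisfies:
\begin{enumerate}
\item $\mathcal M(u_0)$ consists of a single profile $u^*$, which is the unique
minimizer and the only stationary point of $\J(u_0;\cdot)$ on $\U$;
\item $\J(u_0;u)-\J(u_0;u^*)\le e^{Kh^{-5}}\|\nabla\J(u_0;u)\|^2$ for all
$u\in\U$;
\item $\J(u_0;u^*)\le\inf_{u\in\U}\J(u_0^\circ;u)+Kh^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
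Define $\nu_h$ by \eqref{nu} with $\sigma=\kappa h^{5/2}$. Its variance is at most
$K\sigma^2h^{-3}\le Kh^2$. By Lemma \ref{lem:reduce}, $\J(u_0;\cdot)$ is a
constant plus $\|b\|^2+\I(v)$, after an affine change of variables with uniformly
bounded distortion. So Proposition \ref{prop:pl} gives (2) and shows that the
unique minimizer is the only stationary point. This proves (1), by the first
paragraph of Section 2.1.

For (3), note that $\J(u_0^\circ;u)$ is the average, over the paths of $W_*$, of
the costs of the profiles obtained by freezing that path. So the infimum may be
taken over profiles $u$ that do not depend on $W_*$. Fix such a profile. Adding
$\nu_h$ to $u_0^\circ$ changes each state by a centered process with second
moment at most $Kh^2$, independent of the original states and controls. All
first-order terms in the change of $\J$ therefore have mean zero. By (A1) and
(A3), the remaining terms are at most $Kh^2$. Hence
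\[
\J(u_0;u^*)\le\J(u_0;u)\le\J(u_0^\circ;u)+Kh^2.\qedhere
\]
\end{proof}

\begin{remark}
Assertion (2) is a Polyak--\L ojasiewicz inequality \cite{Po}. Suppose that the
followers repeatedly make simultaneous gradient steps in their own strategies,
with a small fixed step size. Then the cost converges geometrically to
$\J(u_0;u^*)$ from every starting profile. For fixed $h$ the rate does not depend
on $N$, although it deteriorates quickly as $h\to0$.
\end{remark}

The comparison of the two social optima does not require convexity of $\Phi$.

\begin{lemma}\label{lem:gap}
$V_d\le V_c+KN^{-1/2}$.
\end{lemma}

\begin{proof}
See Appendix B.
\end{proof}

\begin{theorem}\label{thm:value}
Assume \textup{(A1)--(A4)}. For all $N\ge h_0^{-5/2}$,
\[
0\le V_w-V_d\le KN^{-4/5},\qquad0\le V_w-V_c\le KN^{-1/2}.
\]
Both upper bounds are achieved by an announcement that has exactly one
person-by-person optimal response.
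\end{theorem}

\begin{proof}
Freezing the path of $W_*$ as before shows that $V_d=\inf_{\U_0^\circ\times\U}\J$.
Choose $u_0^\circ\in\U_0^\circ$ with $\inf_u\J(u_0^\circ;u)\le V_d+N^{-4/5}$, and
apply Theorem \ref{thm:main} with $h=N^{-2/5}$. The announcement
$u_0^\circ+\nu_h$ has a single response, whose cost is at most $V_d+KN^{-4/5}$.
Lemma \ref{lem:gap} gives the second estimate.
\end{proof}

\section{Examples}

In this section $T=\alpha=1$, $f=0$ and $N\ge20$. Coefficients and initial states
that are not mentioned are zero. Let $g_0$ be a smooth nonincreasing function
that equals $0$ on $(-\infty,2]$ and $-20$ on $[3,\infty)$. Then
\begin{equation}\label{g0}
g_0(z_0+z)\ge-20z^2\qquad\text{for }|z_0|\le1,\ z\in\R.
\end{equation}

\begin{example}[Commitment and randomization are both needed]\label{ex:1}
Let $n=m=1$, $B_0=B=F=R=1$, $R_0=7$ and $g=g_0$. With
$z_0=\int_0^1(1-t)u_0dt$,
\[
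\J=7\,\E\int_0^1u_0^2dt+\|u\|^2+\E g_0\Big(z_0+\int_0^1u^{(N)}dt\Big).
\]
The choice $u_0=0$, $u_i=3$ shows that $V_d\le-11$. By Theorem \ref{thm:value},
$V_w\le-11+KN^{-4/5}$ for large $N$.

Suppose that $|z_0|\le1$ almost surely. By \eqref{g0}, a deviation of follower
$i$ from $u=0$ changes $\J$ by at least
$(N^{-1}-20N^{-2})\E\int_0^1u_i^2dt\ge0$. So $0\in\mathcal M(u_0)$, and this
response has nonnegative cost. If instead $u_0$ is deterministic and $|z_0|>1$,
then $7\int_0^1u_0^2dt\ge21z_0^2>21$, and every response has positive cost. Thus
deterministic announcements lose at least $11$ in the worst case, for every
$N\ge20$. So do all uniformly small random ones.

Finally, $21z_0^2+g_0(z_0)\ge0$. Hence $(u_0,u)=(0,0)$ is person-by-person
optimal for the whole team, including the leader. If the leader does not commit
first, the team can stay there although the public signal is available.
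\end{example}

\begin{example}[The leader's own noise is not enough]
Modify Example \ref{ex:1} by taking $D_0=G=1$ and $\hat\Theta_1=-1$, and let
$u_0=0$. Then $x_0=W_0$, and this noise drives the followers through $F$. For
$u_i=-W_0+y_i$, a direct expansion gives
\[
\J=\text{const}+\frac1N\sum_i\E\Big[\int_0^1y_i^2dt+\Big(\int_0^1y_idt\Big)^2\Big]
+\E g_0\Big(\int_0^1y^{(N)}dt\Big).
\]
By \eqref{g0}, $y=0$ is person-by-person optimal. Yet $y_i=3$ lowers the cost by
$2$. Here (A4) holds and $D_0$ is invertible, but the followers' quadratic
response cancels the noise. This is why Lemma \ref{lem:kernel} takes that
response into account.
\end{example}

\begin{example}[The rank condition]
Let $m=n$ and $B=R=R_0=I$, with $F$ and $B_0$ constant. If $FB_0$ is singular,
choose a unit vector $e$ with $e^TFB_0=0$, and let $g(x)=g_0(e^Tx)$. The leader
has no effect on $e^Tx^{(N)}$. As above, $0\in\mathcal M(u_0)$ for every
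announcement, so $V_w\ge0$, whereas $V_d\le-11$. If $FB_0$ is invertible, then
(A4) holds. Within this family, therefore, $V_w-V_d\to0$ for every $g$ satisfying
(A3) if and only if $FB_0$ is invertible.
\end{example}

\section{Conclusion}

Under (A1)--(A4), the right to move first has a definite use in a large team. By
committing to a small random perturbation that is revealed gradually, the leader
makes person-by-person optimality sufficient for the followers and secures the
social optimum asymptotically, in spite of a nonconvex cost of the state average.
We leave open the sharp order of $V_w-V_d$, the general case of an underactuated
leader, and nonconvex costs that depend on the leader's state or on more than the
mean of the population.

\appendix

\section{Proof of Lemma \ref{lem:key}}

We toss a hidden coin to choose between $v^0$ and $v^1$, and let the drift of an
auxiliary observation process reveal it gradually. The interpolating control is
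the conditional mean of the chosen one. We assume $\sigma^2\le h$ throughout.
This is ensured by $\kappa^2h_0^4\le1$, and the constants $K$ below do not depend
on $\kappa$.

\subsection*{Step 1: construction of the interpolating control}

Both sides of \eqref{key} are continuous in $(v^0,v^1)$. Averaging over a short
past interval and then sampling on a fine grid preserves $\V$ and the agreement
on $[0,t_0]$. We may therefore assume that $v^j=(a^j,c^j)$ is constant on the
cells of a finite grid containing $t_0$, $t_1$ and $T-h$, with each value
determined at the left endpoint. We take Borel versions that satisfy the
constraints defining $\V$ for every $(\omega^\circ,W_*)$.

Let $\mathbb T=[t_1,T-h]$, which is empty if $t_1>T-h$, and set
\[
\zeta^j(t)=W_*(t)+\sigma^{-1}\int_0^t\one_{\mathbb T}\,a^jd\tau,\qquad j=0,1.
\]
Cell by cell, $W_*$ can be recovered causally from $(\omega^\circ,\zeta^j)$. So
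there are nonanticipative Borel functionals, constant on the cells, with
\[
a^j(t)=\mathbf a^j(t,\omega^\circ,\zeta^j),\qquad
c^j(t)=\mathbf c^j(t,\omega^\circ,\zeta^j,\omega').
\]
Enlarge the space by an independent fair coin $\iota\in\{0,1\}$. Put
$\zeta=\zeta^\iota$ and
\[
\hat a^j_t=\mathbf a^j(t,\omega^\circ,\zeta),\qquad
\hat c^j_t=\mathbf c^j(t,\omega^\circ,\zeta,\omega').
\]
Then $(\hat a^\iota,\hat c^\iota)=v^\iota$. On $[0,t_1]$ we have $\zeta=W_*$, so
there $(\hat a^j,\hat c^j)=v^j$ for both $j$. Define
\begin{gather*}
\Y_t=\sigma(\xi_0,W_0(s),\zeta(s);s\le t),\qquad
\pi_t=\E[\iota|\Y_t],\qquad p_t=\pi_t(1-\pi_t),\\
a=\pi\hat a^1+(1-\pi)\hat a^0,\qquad c=\pi\hat c^1+(1-\pi)\hat c^0,\\
\Delta a=\hat a^1-\hat a^0,\qquad\Delta c=\hat c^1-\hat c^0.
\end{gather*}
Since $\omega'$ is independent of $(\iota,\omega^\circ,\zeta)$, we also have
$\pi_t=\E[\iota|\Y_t\vee\sigma(\omega')]$.

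The drifts are bounded. By Girsanov's theorem, given $\iota=j$ the law of
$(\omega^\circ,\zeta)$ has density process
\[
\mathcal E_t^j=\exp\Big(\frac1\sigma\int_0^t\one_{\mathbb T}\,\hat a^j\cdot d\zeta
-\frac1{2\sigma^2}\int_0^t\one_{\mathbb T}|\hat a^j|^2d\tau\Big)
\]
with respect to the law of $(\omega^\circ,W_*)$. Hence
$\pi=\mathcal E^1/(\mathcal E^0+\mathcal E^1)$, and It\^o's formula gives
\begin{equation}\label{filter}
d\pi=\sigma^{-1}\one_{\mathbb T}\,p\,\Delta a\cdot d\widehat W,\qquad
\widehat W(t)=\zeta(t)-\sigma^{-1}\int_0^t\one_{\mathbb T}\,a\,d\tau.
\end{equation}
The unconditional density is $(\mathcal E^0+\mathcal E^1)/2$. Applying Girsanov's
theorem to it shows that $(W_0,\widehat W)$ is a $\Y$-Brownian motion. Thus
$(\omega^\circ,\widehat W,\omega')$ has the same law as
$(\omega^\circ,W_*,\omega')$.

On each cell, $\hat a^0$ and $\hat a^1$ are known at the left endpoint, and the
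equation for $\pi$ has a Lipschitz coefficient on $[0,1]$. By induction over the
cells, $\pi$ and $\zeta$ are adapted to the filtration of
$(\omega^\circ,\widehat W)$. So $(a,c)$ is a nonanticipative functional of
$(\omega^\circ,\widehat W,\omega')$. Evaluating this functional at
$(\omega^\circ,W_*,\omega')$ defines a control $v$. It belongs to $\V$, because
the weights $\pi$ do not depend on $\omega'$. It equals $(v^0+v^1)/2$ on
$[0,t_1]$, where $\pi=1/2$ and $\widehat W=W_*$. By \eqref{chi2},
\[
\I(v)=\E\Big[\int_0^T(|a|^2+N|c|^2)dt+\Phi(x)\Big],
\]
where
\begin{equation}\label{x}
x(s)=\chi^\circ(s)+\chi'(s)+\sigma\int_0^sH(s,\tau)d\widehat W(\tau)
+(\Gamma a)(s)+(\Gamma'c)(s).
\end{equation}

\subsection*{Step 2: comparison of costs}

Put
\[
\epsilon(t)=\E[p_t|\Delta a_t|^2],\qquad E_a=\int_0^T\epsilon(t)dt,\qquad
E_c=N\E\int_0^Tp_t|\Delta c_t|^2dt.
\]
We have $\hat a^\iota-a=(\iota-\pi)\Delta a$, and likewise for $c$. Also,
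\begin{equation}\label{innov}
\sigma\,d\widehat W=\sigma\,dW_*+\one_{\mathbb T}(\iota-\pi)\Delta a\,dt.
\end{equation}
The state average under $v^\iota$ is therefore $x+e$, where
\[
e(s)=\int_0^s(\iota-\pi_\tau)\big[\rho(s,\tau)\Delta a_\tau
+\Gamma'(s,\tau)\Delta c_\tau\big]d\tau,\qquad
\rho(s,\tau)=\Gamma(s,\tau)-\one_{\mathbb T}(\tau)H(s,\tau).
\]
The conditional variance formula gives
\begin{equation}\label{compare}
\frac{\I(v^0)+\I(v^1)}2-\I(v)=E_a+E_c+\E[\Phi(x+e)-\Phi(x)].
\end{equation}
By Lemma \ref{lem:kernel}, $\rho$ is bounded, and $\rho(s,\tau)\Delta a_\tau=0$
unless $\tau\in[t_0,t_1]$ or $s-h<\tau\le s$. The Cauchy--Schwarz inequality then
gives $\E|e(s)|^2\le KhE_a+KE_c/N$. Let $\psi_s=\nabla\varphi(s,x(s))$. By (A3),
\begin{equation}\label{taylor}
\E[\Phi(x+e)-\Phi(x)]\ge\Sigma-KhE_a-KE_c/N,
\end{equation}
where $\Sigma=\int\E[\psi_s\cdot e(s)]\mu(ds)$. Since $\psi_s$ is
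$\Y_s\vee\sigma(\omega')$-measurable, we may replace $\iota$ by $\pi_s$:
\begin{equation}\label{Sigma}
\Sigma=\int\mu(ds)\int_0^s\E\Big[(\pi_s-\pi_\tau)\,\psi_s\cdot
\big(\rho(s,\tau)\Delta a_\tau+\Gamma'(s,\tau)\Delta c_\tau\big)\Big]d\tau.
\end{equation}

\subsection*{Step 3: an information inequality}

Let $\tau\le s$. Let $Z\ge0$ be $\Y_\tau$-measurable, and let $U\ge0$ be
$\Y_s\vee\sigma(\omega')$-measurable with
$\E[U^2|\Y_\tau\vee\sigma(\iota)]\le\lambda^2$ for a constant $\lambda$. We claim
that
\begin{equation}\label{info}
\E\big[ZU|\pi_s-\pi_\tau|\big]\le\frac{2\lambda}\sigma
\big(\E[p_\tau Z^2]\big)^{1/2}\Big(\int_\tau^s\epsilon(t)dt\Big)^{1/2}.
\end{equation}
Write $\E_\tau=\E[\,\cdot\,|\Y_\tau]$, and let
$\mathrm{kl}(y,z)=y\log\frac yz+(1-y)\log\frac{1-y}{1-z}$. The second derivative
of $\mathrm{kl}$ in $y$ is $1/(y(1-y))$. By \eqref{filter} and It\^o's formula,
\[
\mathcal D:=\E_\tau\mathrm{kl}(\pi_s,\pi_\tau)\le
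\frac1{2\sigma^2}\E_\tau\int_\tau^sp_t|\Delta a_t|^2dt.
\]
We use the Hellinger bound $(\sqrt y-\sqrt z)^2\le\mathrm{kl}(y,z)$, together with
\[
\E_\tau[U^2\pi_s]=\E_\tau[U^2\iota]\le\lambda^2\pi_\tau.
\]
By the Cauchy--Schwarz inequality,
\[
\E_\tau[U|\pi_s-\pi_\tau|]\le
\mathcal D^{1/2}\big(2\E_\tau[U^2(\pi_s+\pi_\tau)]\big)^{1/2}
\le2\lambda(\pi_\tau\mathcal D)^{1/2}.
\]
The same bound holds with $1-\pi_\tau$ in place of $\pi_\tau$, and
$\min\{\pi_\tau,1-\pi_\tau\}\le2p_\tau$. Hence
\[
\E_\tau[U|\pi_s-\pi_\tau|]\le\frac{2\lambda}\sigma
\Big(p_\tau\,\E_\tau\int_\tau^sp_t|\Delta a_t|^2dt\Big)^{1/2}.
\]
Multiplying by $Z$ and applying the Cauchy--Schwarz inequality again proves
\eqref{info}.

\subsection*{Step 4: estimate of $\Sigma$}

We split \eqref{Sigma} into three parts.

\emph{(a) The terms in $\Delta a_\tau$ with $\tau\le t_1$.} They vanish for
$\tau<t_0$. Use $|\psi_s|\le M$ and \eqref{info} with $U=1$ and
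$Z=|\Delta a_\tau|$. This part is bounded in absolute value by
\[
\frac K\sigma E_a^{1/2}\int_{t_0}^{t_1}\epsilon(\tau)^{1/2}d\tau
\le\frac{Kh^{5/2}}\sigma E_a.
\]

\emph{(b) The terms in $\Delta a_\tau$ with $\tau>t_1$.} If $\tau>T-h$, then
$\pi_s=\pi_\tau$ and there is no contribution. If $\tau\in\mathbb T$, then only
$\tau\le s<\tau+h\le T$ contributes. In particular, the atom of $\mu$ at $T$ plays
no role.

Let $x^\tau(s)$ be given by \eqref{x} with all three integrals stopped at $\tau$.
The process $\widehat W$ remains a Brownian motion when its filtration is
enlarged by the whole of $(\omega^\circ,\omega')$. By Step 1, $\pi$ is a
martingale in this enlarged filtration, and $x^\tau(s)$ and $\Delta a_\tau$ are
measurable at time $\tau$ in it. So we may subtract $\nabla\varphi(s,x^\tau(s))$
from $\psi_s$ without changing the expectation. The difference is at most $MU$,
where $U=|x(s)-x^\tau(s)|$.

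By \eqref{innov}, $x(s)-x^\tau(s)$ equals $\sigma\int_\tau^sH(s,t)dW_*(t)$ plus
the integral over $[\tau,s]$ of a process whose $\E'$-second moment is at most
$K$. The increments of $W_*$ after $\tau$ are independent of
$\Y_\tau\vee\sigma(\iota)$. Hence
\[
\E[U^2|\Y_\tau\vee\sigma(\iota)]\le K(\sigma^2h+h^2)\le Kh^2.
\]
Apply \eqref{info} with $\lambda=Kh$ and $Z=|\Delta a_\tau|$, and integrate over
$s\in[\tau,\tau+h]$. This part is bounded by
\[
\frac{Kh^2}\sigma\int_0^{T-h}\epsilon(\tau)^{1/2}
\Big(\int_\tau^{\tau+h}\epsilon(t)dt\Big)^{1/2}d\tau
\le\frac{Kh^2}\sigma E_a^{1/2}(hE_a)^{1/2}=\frac{Kh^{5/2}}\sigma E_a.
\]

\emph{(c) The terms in $\Delta c_\tau$.} Neither $\pi$ nor
$\bar x=x-\chi'-\Gamma'c$ depends on $\omega'$, and $\E'\Delta c_\tau=0$. So we
may subtract $\nabla\varphi(s,\bar x(s))$ from $\psi_s$. By \eqref{chi} and the
definition of $\V$, $\E'|x(s)-\bar x(s)|^2\le K/N$. Thus
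\[
\big|\E'[\psi_s\cdot\Gamma'(s,\tau)\Delta c_\tau]\big|\le KN^{-1/2}Z_\tau,\qquad
Z_\tau=(\E'|\Delta c_\tau|^2)^{1/2}.
\]
Here $Z_\tau$ is $\Y_\tau$-measurable and $\int_0^T\E[p_\tau Z_\tau^2]d\tau=E_c/N$.
By \eqref{info} with $U=1$, this part is bounded by
$K(N\sigma)^{-1}(E_aE_c)^{1/2}$.

\subsection*{Step 5: choice of the constants}

By \eqref{param}, $h^{5/2}/\sigma=1/\kappa$, $(N\sigma)^{-1}\le1/\kappa$ and
$1/N\le h$. Combining \eqref{compare}, \eqref{taylor} and Step 4, we obtain
\[
\frac{\I(v^0)+\I(v^1)}2-\I(v)\ge\big(1-K(h+\kappa^{-1})\big)(E_a+E_c).
\]
With this value of $K$, choose $\kappa=4K$. Then choose $h_0\le h_1$ so that
$Kh_0\le1/4$ and $\kappa^2h_0^4\le1$. The right side is at least $(E_a+E_c)/2$.
Since $p=1/4$ on $[0,t_1]$,
\[
E_a+E_c\ge\tfrac14\|(v^1-v^0)\one_{[0,t_1]}\|^2.
\]
Finally, $\Lambda_{t_1}((v^0+v^1)/2)\le\I(v)$. This proves \eqref{key}.\qed

\section{Proof of Lemma \ref{lem:gap}}

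Let $V_\infty$ be the infimum of $\bar\J(X,u_0,\bar u)+\E\Phi(\Pi X)$ over
$u_0,\bar u\in\U_0$, with $X$ given by \eqref{mean}. By (A2) and (A3), in both
$V_\infty$ and $V_c$ it suffices to consider controls for which $u_0$ and the
average control have energy at most $K$.

Let $P$ be the Riccati solution for $(A,B,Q,R,G)$. We have
\[
de_i=[Ae_i+B(u_i-u^{(N)})]dt+Dd(W_i-W^{(N)}).
\]
Completing the square shows that, for any centralized control, the second term in
\eqref{split} equals
\begin{equation}\label{dev}
m_N+\frac1N\sum_i\E\int_0^T|u_i-u^{(N)}+R^{-1}B^TPe_i|_R^2dt,
\end{equation}
where
\[
m_N=\Big(1-\frac1N\Big)\Big[\frac1N\sum_i\E|\xi_i-\hat\xi|_{P(0)}^2
+\int_0^T\operatorname{tr}(D^TPD)dt\Big].
\]

For a centralized control, let $\hat X$ solve \eqref{mean} with $u^{(N)}$ in place
of $\bar u$. Then $\sup_t\E|X^N-\hat X|^2\le K/N$. So replacing $X^N$ by $\hat X$
in $\bar\J+\E\Phi$ changes it by at most $KN^{-1/2}$. For almost every fixed
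$\omega'$, the pair $(u_0,u^{(N)})$ is admissible for $V_\infty$. Hence
\[
V_c\ge V_\infty+m_N-KN^{-1/2}.
\]

Conversely, take $(u_0,\bar u)$ within $N^{-1/2}$ of $V_\infty$. Let
$u_i=\bar u-R^{-1}B^TPz_i$, where
\[
dz_i=(A-BR^{-1}B^TP)z_idt+DdW_i,\qquad z_i(0)=\xi_i-\hat\xi.
\]
These controls are decentralized. They give $e_i=z_i-z^{(N)}$, so the square in
\eqref{dev} vanishes. The $z_i$ are independent and centered, so
$u^{(N)}-\bar u$ and $X^N-X$ have second moments at most $K/N$. Therefore
$V_d\le V_\infty+m_N+KN^{-1/2}$, and the lemma follows.\qed

\end{document}
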